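# Almost Optimal Time Lower Bounds under ETH for Approximating Node-Weighted Buy-at-Bulk

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much time it takes to beat the logarithmic approximation ratio for node-weighted multicommodity buy-at-bulk network design with $n$ nodes and $h$ pairs. Under the Exponential Time Hypothesis (ETH), gaining more than a factor $O(\log\log h)$ takes almost as long as solving the problem exactly. We prove the following for every fixed $\varepsilon\in(0,1)$ and every function $f$.

- Under ETH, no algorithm running in time $f(h)\,n^{h^{1-\varepsilon}}$ has ratio $o(\log h/\log\log h)$. This holds even with unit demands and the same cost function at every node.
- Under ETH and within the same time, losing only a factor $\alpha$ on the routing cost forces a loss of $h^{\Omega(\varepsilon^2/\alpha)}$ on the fixed cost. Here $\alpha$ ranges from $1$ to a small multiple of $\varepsilon^2\log h/\log\log h$.
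- Both bounds are nearly tight. Ratio $O(\log h/\log\log h)$ is achievable in time $h^{O(h)}\mathrm{poly}(n)$, and for each fixed $h$ an optimum can be found in time $n^{O(h\log h)}$. For unit demands, losses of $O(\alpha)$ and $O(h^{1/\alpha}\log h)$ are achievable in time $h^{O(h)}\mathrm{poly}(n)$.

## 1 Introduction

A network often has many sites where equipment could be installed, but only a few demands to serve. Its designer can then afford a running time that grows quickly with the number of demands, and would like a better solution in return. We study what this extra time can buy when the costs sit on the nodes.

Chekuri, Hajiaghayi, Kortsarz and Salavatipour [9] gave poly-logarithmic approximations for three node-weighted problems: Steiner forest, single-sink buy-at-bulk, and multicommodity buy-at-bulk. All three inherit logarithmic hardness from set cover. That obstacle disappears when time exponential in the number of pairs is allowed, since the first two problems can then be solved exactly by dynamic programming over subsets [14, 16]. So can the minimum-density junction tree problem, through which [9] reduces the third problem to the second. One might therefore hope for a constant ratio for the third problem too. We show that under ETH no constant ratio is possible, even with almost enough time to compute the optimum.

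**Node-weighted multicommodity buy-at-bulk (NMC-BB):** The input is an undirected graph $G$ on $n$ nodes and $h$ pairs $s_it_i$ with demands $\delta_i\ge0$. Each node $v$ has a cost $c_v\ge0$ and a length $\ell_v\ge0$. A solution is a node set $V'$ such that $G[V']$ connects every pair. The objective is to minimize
$$c(V')+\sum_{i=1}^h\delta_i\,\ell_{G[V']}(s_i,t_i),$$
where the length of a path is the total length of its nodes. We call the two terms the *fixed cost* and the *routing cost*.

**Bicriteria version:** We are also given bounds $C,R>0$, with the promise that some solution has fixed cost at most $C$ and routing cost at most $R$. An $(\alpha,\beta)$-approximation returns a solution with routing cost at most $\alpha R$ and fixed cost at most $\beta C$.

**Results:** Fix $\varepsilon\in(0,1)$ and let $\tau=10^{-8}\varepsilon^2$. Our main result is the lower bound in the first two items.

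- Under ETH, time $f(h)\,n^{h^{1-\varepsilon}}$ does not suffice for a $\tau\log h/\log\log h$ approximation (Corollary 3.2).
- Under ETH, it does not suffice for an $(\alpha,h^{\tau/\alpha})$-approximation either, for any $1\le\alpha\le\tau\log h/\log\log h$ (Theorem 3.1 and Corollary 3.2).
- Time $h^{O(h)}\mathrm{poly}(n)$ suffices for an $O(\log h/\log\log h)$ approximation. For unit demands it also suffices for an $(O(\alpha),O(h^{1/\alpha}\log h))$-approximation (Theorem 4.1).
- For some function $f$, time $f(h)\,n^{O(h\log h)}$ suffices for an exact solution (Theorem 4.2).

Thus, under ETH, the best exponent of $n$ is $h^{1\pm o(1)}$ for every ratio from $1$ to $o(\log h/\log\log h)$. At a large enough multiple of $\log h/\log\log h$ it is a constant.

**Remark:** The lower bound limits every refinement of the method of [9]. Suppose an algorithm runs in time $f(h)\,\mathrm{poly}(n)$ and may call an *exact* solver for single-sink instances with at most $f(h)$ terminals. Under ETH its ratio is still $\Omega(\log h/\log\log h)$. Our reduction depends on node costs, and we claim no lower bound for the edge-weighted problem.

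**Related Work:** The ratio for NMC-BB in [9] is $O(\min\{\log^3h\log D,\ \log^5h\log\log h\})$, where $D$ is the total demand. It was improved to $O(\log^4h)$ [10], and to $O(\log^3n)$ for polynomial demands [22]. Gholami and Hajiaghayi [19] recently obtained $O(\log h)$, on the fixed cost and on all path lengths simultaneously. This is optimal in polynomial time unless P = NP. Andrews [1] used graphs with few short cycles to prove hardness for edge costs. In these hardness results $h$ grows with the instance, so they do not address the running times considered here.

The closest published work with $h$ as a parameter is by Babay, Dinitz and Zhang [3], on networks with edge costs and a hard length bound. They give an $n^{O(h^4)}$ algorithm for unit lengths and prove W[1]-hardness. Under randomized Gap-ETH they also exclude ratios below $5/4$ in time $f(h)\,\mathrm{poly}(n)$. Their lower bounds do not allow the length bound to be violated.

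Dinitz, Kortsarz and Raz [13] proved label cover hard on graphs of large girth, and deduced $2^{(\log^{1-\varepsilon}n)/\alpha}$ hardness for spanners of stretch $\alpha$. We use girth as they do. Their sparsification takes a union bound over all labelings, so the degree must grow with the alphabet. This is not possible when $h$ is fixed and the alphabet is unbounded.

For constraint satisfaction on $k$ variables, Guruswami, Lin, Ren, Sun and Wu [20] showed that a constant gap needs time $n^{k^{1-o(1)}}$ under ETH. Bafna, Karthik and Minzer [4] obtained any constant soundness with exponent $k/\mathrm{polylog}\,k$. We need a near-linear exponent together with soundness as small as $k^{-\Omega(1)}$, degree polynomial in the inverse soundness, and large girth.

**Techniques:** As in [20], we encode an assignment by a vector-valued polynomial. We check it on surfaces built from a curve and a plane, following the work of Moshkovitz and Raz [24, 25], and we use the vanishing certificate of Ben-Sasson and Sudan [6]. Two further steps remove all dependence on the alphabet size. First, we lift the low-error test of [24] from scalars to vectors of any length, by applying a linearity test [7] to the *decoded polynomials*. Second, we obtain large girth by sparsifying only equality constraints, for which a union bound over vertex sets suffices.

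The approximation algorithm covers an optimum solution by trees with small overlap. It combines ball growing [2], exponential clocks [8, 23], and a telescoping of local growth rates as in [17].

**Organization:** Section 2 lists the results we use. Section 3 proves the lower bound and Section 4 gives the algorithms. Two proofs appear in Appendix A.

## 2 Preliminaries

Logarithms are binary unless written $\ln$, and algorithms are deterministic. The degree of a polynomial map is the largest total degree of its coordinates. We often use the Schwartz–Zippel lemma: a nonzero polynomial of degree $d$ over $\mathbb F_q$ vanishes on at most a $d/q$ fraction of the points.

By a *formula* we mean a CNF formula with $N$ clauses of at most three literals, in which each variable occurs at most three times. By sparsification [21] and the standard reduction of occurrences, ETH gives an $\eta>0$ such that satisfiability of formulas cannot be decided in time $O(2^{\eta N})$.

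**Theorem 2.1 (Moshkovitz and Raz [24], list-decoding form).** *Let $\mathbb F$ be a field of size $q$ with a subfield $\mathbb H$. Let $m\ge3$, let $d$ be a degree bound, and put*
$$\varepsilon_0=2^7m\big(|\mathbb H|^{-1/8}+(md/q)^{1/4}\big).$$
*Let $\chi:\mathbb F^m\to\mathbb F$, and let each affine plane $s$ carry a polynomial $\mathcal A(s)$ of degree at most $d$. For every $\zeta>2\varepsilon_0$ there are at most $2/\zeta$ polynomials $Q_i$ on $\mathbb F^m$, of degree at most $d$, with the following property. For uniform $x\in\mathbb F^m$ and $y_1,y_2\in\mathbb H^m$, the probability that $s=x+\mathrm{span}(y_1,y_2)$ is a plane, $\mathcal A(s)(x)=\chi(x)$, and $\mathcal A(s)$ is the restriction of no $Q_i$ is at most $\zeta+2\varepsilon_0$.*

**Theorem 2.2 (Blum, Luby and Rubinfeld [7]).** *Let $Q$ be a map between finite abelian groups. If $Q(\lambda)+Q(\mu)=Q(\lambda+\mu)$ for at least $9/10$ of the pairs $(\lambda,\mu)$, then $Q$ agrees with an additive map on at least $4/5$ of its domain.*

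**Theorem 2.3.** *Consider a connected graph on $j$ vertices with positive edge lengths.*

*(a) [15] It has a random spanning tree in which every distance has expected stretch $O(\log^2j\log\log j)$.*

*(b) [5] For every $\rho>0$ it has a random vertex partition into sets of diameter at most $\rho$ that separates any $u,v$ with probability $O(\log j)\cdot\mathrm{dist}(u,v)/\rho$.*

## 3 Lower Bound for Node-Weighted Multicommodity Buy-at-Bulk

Call an instance *plain* if all demands and lengths are $1$ and all nodes have the same cost. In the terminology of [9], this is a uniform instance with one cost function shared by all nodes. This section proves the following.

**Theorem 3.1.** *Assume ETH. Let $\varepsilon\in(0,1)$ and $\tau=10^{-8}\varepsilon^2$. For every sufficiently large $h$ and every $1\le\alpha\le\tau\log h/\log\log h$, no algorithm running in time $O(n^{h^{1-\varepsilon}})$ distinguishes the following cases for plain instances with $h$ pairs.*

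- *Yes: some solution has fixed cost at most $8h$ and routing cost at most $4h$.*
- *No: every solution has fixed cost more than $12h\cdot h^{\tau/\alpha}$ or routing cost more than $12h\cdot\alpha$.*

**Corollary 3.2.** *Assume ETH, and let $\varepsilon,\tau$ and $\alpha=\alpha(h)$ be as above. For every function $f$, no algorithm running in time $f(h)\,n^{h^{1-\varepsilon}}$ is an $(\alpha,h^{\tau/\alpha})$-approximation or a $\tau\log h/\log\log h$ approximation, even on plain instances.*

**Proof.** Fix a large $h$, so that $f(h)$ is a constant. The bicriteria algorithm, run with $C=8h$ and $R=4h$, would distinguish the two cases. For the second claim take $\alpha=\tau\log h/\log\log h$. Then $h^{\tau/\alpha}=\log h\ge\alpha$, so the optimum is at most $12h$ in one case and more than $12h\alpha$ in the other. □

**Overview of the reduction:** We spread a formula over $K$ grid points and encode an assignment as a polynomial map. The network has a node for each admissible restriction of such a map to a small surface. There are not many more than $K$ surfaces, and a restriction takes not many more than $N/K$ bits. This gives the near-linear exponent. Each pair asks that the restrictions bought for two surfaces agree at a common point. The pairs form a graph of large girth, so a pair whose request fails must take a long route.

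Until the proof of Theorem 3.1, fix integers $a\ge7$, $g\ge2$, $m=4ag$ and $k\ge m$, and a prime $p\ge k^{200}$. We assume that $k$ exceeds a large absolute constant. Put
$$q=p^a,\qquad \mathbb F=\mathbb F_q,\qquad b=(a-1)m,\qquad K=p^b,\qquad d=4mq/p .$$
Then $b\le k^2$ and $d/q\le4k^{-199}$. None of these numbers depends on the formula, so we may assume $N\ge9K^5$.

### 3.1 Encoding the Formula

Let $I\subset\mathbb F$ be an $\mathbb F_p$-subspace of dimension $a-1$. The *grid* $I^m$ has $K$ points. Let $e_1,\dots,e_b$ be a basis of the grid over $\mathbb F_p$, and let $e_0=0$.

**Lemma 3.3.** *From a formula we can compute an integer $M\le qN/K$ and a vector-valued function $\Psi$ on $\mathbb F^m\times(\mathbb F^M)^{b+1}$ with the properties below. Constructing and evaluating $\Psi$ take time polynomial in $N$. Say that $\Pi:\mathbb F^m\to\mathbb F^M$* passes at $x$ *if*
$$\Psi\big(x;\Pi(x+e_0),\dots,\Pi(x+e_b)\big)=0.$$

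1. *If the formula is satisfiable, some $\Pi$ of degree at most $d$ passes everywhere.*
2. *Otherwise, every $\Pi$ of degree at most $d$ passes on at most a $4d/q$ fraction of $\mathbb F^m$.*

**Proof.** Place at most $4N/K$ variables at each grid point. The *type* of a clause is the list of the locations of its variables, so there are at most $3K^3$ types. Spread the clauses of each type evenly over the grid. Each point receives at most $N/K+3K^3\le2N/K$ clauses. For any grid points $x,y$, at most $12N/K^2+9K^3\le13N/K^2$ occurrences have their variable at $x$ and their clause at $y$.

For each grid point $z$, fix a path from $0$ to $z$ with at most $bp$ points and with steps in $\{e_1,\dots,e_b\}$. Route an occurrence from $x$ to $y$ along the translate of the path for $y-x$. By translation invariance, each point lies on at most $Kbp$ of these $K^2$ paths. Hence at most $13bpN/K$ occurrences visit it.

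Give each point an $\mathbb F$-valued register for each variable placed there and for each visiting occurrence. We write three kinds of equations.

- The first register of an occurrence equals the register of its variable.
- Consecutive registers of an occurrence are equal. This equation belongs to the earlier point.
- For each clause, a product over its literals is zero. If $X$ is the last register of the occurrence, the factor is $1-X$ for a positive literal and $X$ for a negative one.

A satisfying assignment solves this system. Conversely, a solution yields a satisfying assignment, in which a variable is true exactly when its register is $1$.

Pad so that each point has $M_0=\lceil30bpN/K\rceil$ registers and $M_0$ equations. The system now asks for $A:I^m\to\mathbb F^{M_0}$ such that
$$\varphi_w\big(A(w+e_0),\dots,A(w+e_b)\big)=0\quad\text{for all }w\in I^m,$$
where each $\varphi_w$ has degree at most $3$. Interpolate to get a map $\Phi(x;\cdot)$ that equals $\varphi_w$ at $x=w$. It has degree at most $m|I|=d/4$ in $x$ and at most $3$ in the other arguments.

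Let $M=(m+1)M_0\le qN/K$, and write $\Pi=(A,B_1,\dots,B_m)$ with $M_0$ coordinates in each part. Define $\Psi$ so that passing at $x$ means
$$\Phi\big(x;A(x+e_0),\dots,A(x+e_b)\big)-\sum_{i=1}^m B_i(x)\prod_{\xi\in I}(x_i-\xi)=0.\tag{1}$$

If the system has a solution, extend it to a map $A$ of degree at most $d/4$. The first term of (1) then has degree at most $d$ and vanishes on $I^m$. Dividing it successively by the $m$ products leaves a remainder of individual degrees less than $|I|$ that vanishes on $I^m$, and so is zero. The quotients are the required $B_i$.

For any $\Pi$ of degree at most $d$, the left side of (1) has degree at most $4d$. If it vanishes on more than a $4d/q$ fraction of the points, it vanishes identically. Restricting (1) to $I^m$ then shows that $A$ solves the system. □

Choose distinct $\theta_0,\dots,\theta_b\in\mathbb F$ and a curve $\gamma:\mathbb F\to\mathbb F^m$ of degree at most $b$ with $\gamma(\theta_i)=e_i$. A *surface* is an element $u=(x,y_1,y_2)$ of $U=\mathbb F^m\times\mathbb F_p^m\times\mathbb F_p^m$. It is parametrized by
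$$S_u(\omega)=x+\gamma(\omega_0)+\omega_1y_1+\omega_2y_2,\qquad\omega=(\omega_0,\omega_1,\omega_2)\in\mathbb F^3.$$
A *label* of $u$ is a polynomial map $\pi:\mathbb F^3\to\mathbb F^M$, of degree at most $bd$ overall and at most $d$ in $(\omega_1,\omega_2)$, such that
$$\Psi\big(x;\pi(\theta_0,0,0),\dots,\pi(\theta_b,0,0)\big)=0 .$$
If $\Pi$ has degree at most $d$, then $\Pi\circ S_u$ is a label exactly when $\Pi$ passes at $x$. A *port* is a pair $(u,\omega)\in U\times\mathbb F^3$.

The next lemma is the main step of the reduction. Its bound does not depend on $M$, which grows with the formula. We prove it in Appendix A.

**Lemma 3.4.** *Suppose the formula is unsatisfiable. Take any $\chi:\mathbb F^m\to\mathbb F^M$, and assign labels $\pi_u$ to any subset of the surfaces. Then at most a $k^{-7}$ fraction of all ports $(u,\omega)$ have $u$ labeled and $\pi_u(\omega)=\chi(S_u(\omega))$.*

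### 3.2 A Demand Graph of Large Girth

The *cloud* of $z\in\mathbb F^m$ is the set of ports $(u,\omega)$ with $S_u(\omega)=z$. Every cloud has $\nu=p^{2m}q^3$ ports, because $z,y_1,y_2,\omega$ determine $x$. A *link* is a pair of ports in the same cloud. We also view it as an edge between their two surfaces. Let $\Delta=100k$ and $\kappa=\Delta q^3$.

**Lemma 3.5.** *There is a set $E_0$ of links, not depending on the formula, such that:*

1. *$\kappa|U|/2\le|E_0|\le\kappa|U|$, and each cloud contains at most $\Delta\nu$ links;*
2. *the graph $(U,E_0)$ is simple and has no cycle of length at most $g$;*
3. *every set $S$ of at most $\nu/\Delta^2$ ports of one cloud spans at most $3|S|$ links.*

**Proof.** In each cloud draw $\Delta\nu$ links, with all ends independent and uniform. This gives $\kappa|U|$ links in total. The probability that a given cloud violates the third property is at most
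$$\sum_{1\le s\le\nu/\Delta^2}\binom{\nu}{s}\binom{\Delta\nu}{3s}\Big(\frac s\nu\Big)^{6s}\le\sum_{1\le s\le\nu/\Delta^2}\Big(e\Delta^3\frac{s^2}{\nu^2}\Big)^s\le\sum_{s\ge1}\Big(\frac e\Delta\Big)^s<\frac1{10}.$$

Each surface has $q^3$ ports. So a link is a loop with probability at most $q^3/\nu=p^{-2m}$. The expected number of links at a given surface is at most $2\kappa$. The expected number joining two given surfaces is at most $2\Delta q^6/\nu=2\kappa p^{-2m}$.

Condition on one link with distinct end surfaces. By independence, the expected number of paths of $j$ other links between its ends is at most $(2\kappa)^jp^{-2m}$. Counting loops and parallel edges as cycles, a link therefore lies on a cycle of length at most $g$ with probability at most
$$\sum_{j=0}^{g-1}(2\kappa)^jp^{-2m}\le q^{4g}p^{-2m}=p^{-m}.$$

Delete these links and all links of violating clouds. In expectation fewer than half of the links are deleted, so some outcome has all three properties. □

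Suppose each surface $u$ has a set $Y_u$ of labels. A link between $(u,\omega)$ and $(u',\omega')$ is *covered* if $\pi(\omega)=\pi'(\omega')$ for some $\pi\in Y_u$ and $\pi'\in Y_{u'}$.

**Lemma 3.6.** *If the formula is unsatisfiable and $\sum_u|Y_u|\le k|U|$, then at most half of the links of $E_0$ are covered.*

**Proof.** For $z\in\mathbb F^m$ and $\xi\in\mathbb F^M$, let $S(z,\xi)$ be the set of ports $(u,\omega)$ in the cloud of $z$ with $\pi(\omega)=\xi$ for some $\pi\in Y_u$. Each covered link lies inside one of these sets, and their sizes sum to at most $kq^3|U|$. Call a set *large* if it has more than $\nu/\Delta^2$ ports. By Lemma 3.5, the other sets together span at most $3kq^3|U|=0.03\kappa|U|$ links.

Let $\phi$ be the fraction of clouds that contain a large set. For each such cloud choose $\chi(z)$ so that $S(z,\chi(z))$ is large, and define $\chi$ arbitrarily elsewhere. The chosen sets contain at least a $\phi/\Delta^2$ fraction of all ports. At most a $k^{-3}$ fraction of the surfaces have $|Y_u|>k^4$. Pick a uniform label from each nonempty $Y_u$. Taking expectations in Lemma 3.4 gives
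$$(\phi/\Delta^2-k^{-3})\,k^{-4}\le k^{-7}.$$
Thus $\phi\le2\Delta^2k^{-3}\le0.01$, and these clouds contain at most $0.01\kappa|U|$ links. In all, at most $0.04\kappa|U|\le|E_0|/2$ links are covered. □

### 3.3 The Network

For each surface $u$ create a node $r_u$. For each label $\pi$ of $u$ create a node $(u,\pi)$ adjacent to $r_u$. For each link of $E_0$, between $(u,\omega)$ and $(u',\omega')$, do the following:

- join $(u,\pi)$ to $(u',\pi')$ whenever $\pi(\omega)=\pi'(\omega')$;
- create the pair $r_ur_{u'}$ with demand $1$.

Every node has cost $\kappa$ and length $1$. This is a plain instance with $h_0=|E_0|$ pairs.

**Lemma 3.7.** *If the formula is satisfiable, some solution has fixed cost at most $4h_0$ and gives every pair a path of length at most $4$. Otherwise, every solution has fixed cost more than $kh_0$ or routing cost at least $gh_0/2$.*

**Proof.** In the first case take $\Pi$ from Lemma 3.3, and buy $r_u$ and $(u,\Pi\circ S_u)$ for all $u$. This costs $2\kappa|U|\le4h_0$. Both ends of a link in the cloud of $z$ receive the value $\Pi(z)$, so its pair has a path with four nodes.

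In the second case consider a solution of fixed cost at most $kh_0\le k\kappa|U|$. It has at most $k|U|$ nodes. Let $Y_u$ be the set of labels bought for $u$. By Lemma 3.6, at least half of the links are uncovered. Take such a link, between $u$ and $u'$. A path from $r_u$ to $r_{u'}$ in the solution projects to a walk from $u$ to $u'$ in $(U,E_0)$ that avoids the link. By Lemma 3.5 the walk has at least $g$ edges, so the path has length at least $g$. □

**Proof of Theorem 3.1.** Let $\beta=h^{\tau/\alpha}$, and note that $\beta\ge\log h$. Set
$$a=\lceil7/\varepsilon\rceil,\qquad g=\lceil100\alpha\rceil,\qquad m=4ag,\qquad k=\lceil49\beta\rceil,\qquad P=h^{1/((a+3)m)}.$$
Choose a prime $p\in[P/2,P]$. We have $(a+3)m\le600a^2\alpha$ and $a\le8/\varepsilon$, so $P\ge\beta^{400}$. Also $m\le\log h\le k$. For large $h$, uniformly in $\alpha$, it follows that $k$ is large and $p\ge k^{200}$. The preceding lemmas therefore apply.

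*The gap.* We have $h_0\le\kappa|U|\le q^4p^{(a+2)m}\le p^{(a+3)m}\le h$. Take $\lceil h/h_0\rceil$ disjoint copies of the network, and discard pairs of the last copy until exactly $h$ remain. A satisfiable formula gives a Yes instance by Lemma 3.7.

Suppose the formula is unsatisfiable. The intact copies hold at least $h/2$ pairs. Summing Lemma 3.7 over them, the fixed cost $C$ and routing cost $R$ of any solution satisfy $C/k+2R/g\ge h/2$. So either $C\ge kh/4>12\beta h$ or $R\ge gh/8>12\alpha h$, and we have a No instance.

*The running time.* Fix $h$ and $\alpha$. The field and the set $E_0$ are then of constant size and can be built into the reduction. The number of functions $\mathbb F^3\to\mathbb F^M$ is $q^{Mq^3}$. Its logarithm is at most
$$q^4M\le q^5N/K\le N/p^{(a-2)m}.$$
Hence $n=O(2^{N/p^{(a-2)m}})$, and enumeration builds the instance in time $2^{2N/p^{(a-2)m}}\mathrm{poly}(N)$.

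On the other hand, $h\le(2p)^{(a+3)m}\le p^{(a+4)m}$. Since $\varepsilon(a+4)\ge7$, we get $h^{1-\varepsilon}\le p^{(a-3)m}$. An algorithm as in the theorem would thus decide satisfiability in time $O(2^{N/p^m})$. For large $h$ we have $p^{-m}<\eta$, contradicting ETH. □

## 4 Algorithms for Node-Weighted Multicommodity Buy-at-Bulk

We now show that there is little room to strengthen Theorem 3.1. Costs, lengths and demands are arbitrary unless stated otherwise. Running times omit a factor polynomial in the bit length of the numbers.

**Theorem 4.1.** *NMC-BB has an $O(\log h/\log\log h)$ approximation running in time $h^{O(h)}\mathrm{poly}(n)$. For unit demands and any $\alpha\ge1$, it has an $(O(\alpha),O(h^{1/\alpha}\log h))$-approximation with the same running time.*

**Theorem 4.2.** *NMC-BB can be solved exactly in time $f(h)\,n^{O(h\log h)}$ for a computable function $f$.*

**Overview of the algorithms:** Both algorithms guess the shape of a solution and embed it by dynamic programming, in the spirit of [12, 18]. A *pattern* is a graph $W$ with paths $W_1,\dots,W_h$. The *load* of a vertex or edge is the total demand of the paths containing it. A *placement* maps vertices of $W$ to nodes of $G$, not necessarily injectively, and sends the ends of $W_i$ to $s_i,t_i$. It maps each edge to a walk between the images of its ends.

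A vertex of load $x$ placed at $v$ pays $c_v+x\ell_v$. An edge of load $x$ pays $c_v+x\ell_v$ for each interior node $v$ of its walk. The total is the *price* of the placement. The nodes used form a solution, whose fixed and routing costs are at most the corresponding parts of the price.

Once the ends of an edge are placed, its cheapest walk is a shortest path for the weights $c+x\ell$. So for a pattern of treewidth $w$, the usual dynamic program over a tree decomposition finds a cheapest placement in time $\mathrm{poly}(|W|)\,n^{w+O(1)}$.

Without raising the price, we may delete whatever lies on no $W_i$, and then suppress degree-two vertices that are not ends of paths. A forest pattern then has at most $4h$ vertices, so there are $h^{O(h)}$ of them. The cheapest placement over *all* forest patterns can therefore be found in time $h^{O(h)}\mathrm{poly}(n)$.

For the analysis, assume $s_i\ne t_i$, attaching a free leaf if necessary. Fix a solution $V^*$ with fixed cost $C$ and routing cost $R$. Give each edge $uv$ of $G[V^*]$ the length $(\ell_u+\ell_v)/2$, increased slightly so that lengths are positive and shortest paths are unique. Let $P_i$ be the shortest $s_i$–$t_i$ path and $L_i$ its length.

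For a small enough perturbation, $P_i$ is also shortest for node lengths. We have $\sum_i\delta_iL_i\le R$ up to an arbitrarily small error, which we ignore. The node length of a path with at least one edge is at most twice its edge length. From now on, lengths and distances refer to the edge lengths in $G^*=\bigcup_iP_i$.

The *skeleton* is $G^*$ with its non-terminal nodes of degree two suppressed. By uniqueness of shortest paths it is a simple graph, and any two intersecting paths $P_i,P_j$ meet in a subpath. Every node of degree at least three is an end of such a subpath. So the skeleton has $O(h^2)$ vertices, as in [9, Lemma 5.3].

### 4.1 Two Covering Lemmas

A collection of forests in $G^*$ *serves* a set of pairs if each pair is given a route inside one of the forests. Its cost is the sum of the node costs of the forests. If all pairs are served, the disjoint union of the forests is a placed forest pattern. For a set $A$ of pairs let
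$$\mathrm{wt}(A)=c\Big(\bigcup_{i\in A}P_i\Big)+|A|\,C/h.$$

**Lemma 4.3.** *Let $\theta>1$, and suppose $L_i\le L$ for all $i\in A$. Then $A$ can be served at cost $\theta\cdot\mathrm{wt}(A)$ or less, by routes of length $O(L(1+\log_\theta 2h))$.*

**Proof.** If $C=0$, use the paths $P_i$ themselves. Otherwise pick an unserved pair $i\in A$. Let $A_j$ be the set of pairs within $j$ steps of $i$ in the intersection graph of the paths of the unserved pairs of $A$. Since $C/h\le\mathrm{wt}(A_j)\le2C$, some $j\le\log_\theta2h$ has $\mathrm{wt}(A_{j+1})\le\theta\,\mathrm{wt}(A_j)$.

Serve $A_{j+1}$ by a shortest-path tree from $s_i$ in the union of its paths. This tree has radius at most $(j+2)L$. Repeat on the remaining pairs. Their paths avoid those of $A_j$, so the weights of the sets $A_j$ from all rounds sum to at most $\mathrm{wt}(A)$. □

Applying Lemma 4.3 at every length scale would pay for a node too many times. The next proof applies it only where neighborhoods grow quickly, which happens at few scales for any one node.

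**Lemma 4.4.** *Some forest pattern has a placement of price $O(\log h/\log\log h)\,(C+R)$.*

**Proof.** For bounded $h$, give each pair its own path. Otherwise let $z=(\ln h)^{1/10}\ge4$. The *scale* $\mu_i$ of pair $i$ is the integer power of $z$ with $zL_i\le\mu_i<z^2L_i$. For a node $v$ of $G^*$ define
$$Z_v(\mu)=\sum_{j=1}^h e^{-\mathrm{dist}(v,s_j)/\mu},$$
which is nondecreasing in $\mu$. Pair $i$ is *heavy* if $Z_{s_i}(2\mu_i)>e^{z^6}Z_{s_i}(\mu_i)$, and *light* otherwise.

*Heavy pairs.* Let $v$ lie on the path of a heavy pair $i$. For $\mu\ge\mu_i$, the values $\ln Z_v(\mu)$ and $\ln Z_{s_i}(\mu)$ differ by at most $1/z$. So on $[\mu_i,2\mu_i]$ the function $\ln Z_v$ rises by at least $z^6-1$ while staying in $[-1,\ln h]$. These intervals are disjoint for different scales. Hence the heavy paths through $v$ have $O(z^4)$ distinct scales.

Group the heavy pairs by $\lceil\log L_i\rceil$. Each node lies on paths of $O(z^4\log z)$ groups. Apply Lemma 4.3 to each group with $\theta=z$. The total cost is $O(z^5\log z)\,C$, and pair $i$ gets a route of length $O(\log h/\log\log h)\,L_i$.

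*Light pairs.* Let $r=\lceil3\log_zh\rceil=O(\log h/\log\log h)$. Divide the scales of the light pairs into $r$ classes by their exponent modulo $r$. For each class we build one forest $F$, starting with no edges and taking the scales in increasing order. We maintain that $F$ has total length at most $\mu$ when scale $\mu$ begins.

At scale $\mu$, let $\mathrm{dist}_F$ be the distance in $G^*$ with the edges of $F$ given length zero. The invariant gives $\mathrm{dist}-\mu\le\mathrm{dist}_F\le\mathrm{dist}$. Draw independent exponential variables $X_1,\dots,X_h$ of mean one. Each node $v$ joins the cluster $j$ that minimizes $X_je^{\mathrm{dist}_F(v,s_j)/\mu}$.

Each component of $F$ lies within one cluster. If $v$ joins $j$, then by the triangle inequality so does every node on a $\mathrm{dist}_F$-shortest path from $v$ to $s_j$. Contract the components of $F$ and take a shortest-path tree from $s_j$ in each nonempty cluster $j$. Together with $F$, these trees form a forest $F^+$.

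A light pair $i$ of scale $\mu$ *succeeds* if $s_i$ and $t_i$ join the same cluster $j$ and $\mathrm{dist}_F(s_i,s_j)\le4z^6\mu$. Its path in $F^+$ then has length at most
$$8z^6\mu+L_i+\mu\le10z^6\mu\le10z^8L_i.$$
Add the paths of all successful pairs to $F$. Its length is now at most $\mu+10hz^6\mu\le h^3\mu\le z^r\mu$, so the invariant is maintained.

We bound the failure probability for any given $F$. Put $w_j=e^{-\mathrm{dist}_F(s_i,s_j)/\mu}$ and $w=\sum_jw_j$. Then $s_i$ joins $j$ with probability $w_j/w$. Both $s_i$ and $t_i$ join $j$ whenever
$$X_j/w_j<e^{-2L_i/\mu}\min_{j'\ne j}X_{j'}/w_{j'},$$
which has probability at least $e^{-2/z}w_j/w$. So they are separated with probability at most $2/z$. For the cluster $j$ that $s_i$ joins, lightness gives
$$\mathbb E\big[e^{\mathrm{dist}_F(s_i,s_j)/(2\mu)}\big]=\frac{\sum_j\sqrt{w_j}}{w}\le\frac{e^{1/2}Z_{s_i}(2\mu)}{Z_{s_i}(\mu)}\le e^{z^6+1}.$$
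By Markov's inequality the distance condition fails with probability at most $e^{1-z^6}\le1/z$. Thus a light pair fails with probability at most $3/z$.

Run the whole construction $30$ times independently. A light pair fails in every run with probability $O(\log^{-3}h)$. Serve such pairs in one more, independent forest, obtained by applying Theorem 2.3(a) to each component of the skeleton. The light pairs then use $30r+1$ forests, each of cost at most $C$. Light pair $i$ has expected route length $O(z^8L_i)$.

Both $z^8$ and $z^5\log z$ are $O(\log h/\log\log h)$. So the expected price meets the stated bound, and some outcome does too. □

**Proof of Theorem 4.1.** For the first statement, return the cheapest placement of a forest pattern. Lemma 4.4, with $V^*$ optimal, bounds its price.

For the second, let $V^*$ be the promised solution and let $C,R$ be the given bounds. Group the pairs by $\lceil\log L'_i\rceil$, where $L'_i=\max\{L_i,\sum_jL_j/h\}$. There are $O(\log h)$ groups, and $\sum_iL'_i\le2R$. Apply Lemma 4.3 to each group with $\theta=h^{1/\alpha}$. This gives a placed forest pattern with routing part at most $\alpha'R$ and fixed part at most $\beta'C$, where $\alpha'=O(\alpha)$ and $\beta'=O(h^{1/\alpha}\log h)$. Divide all lengths by $\alpha'R$ and all costs by $\beta'C$. The cheapest placement of a forest pattern now has price at most $2$, so it is a $(2\alpha',2\beta')$-approximation. □

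### 4.2 An Exact Algorithm

Guessing all vertices of the skeleton takes time $n^{O(h^2)}$. To match the exponent in Theorem 3.1 we use its treewidth instead.

**Lemma 4.5.** *The skeleton has treewidth $O(h\log h)$.*

The proof is in Appendix A. Chen et al. [11] give bounds of $O(h^2)$ and $\Omega(h\log h)$ on the largest treewidth of an unweighted graph covered by $h$ shortest paths.

**Proof of Theorem 4.2.** Enumerate all patterns with $O(h^2)$ vertices and treewidth $O(h\log h)$, and return the cheapest placement found. By Lemma 4.5 the skeleton of an optimum solution is among these patterns. Its natural placement has price at most the optimum. □

## A Omitted Proofs

**Proof of Lemma 3.4.** Put $\sigma=k^{-7}$, $\zeta=k^{-22}$ and $T=2\zeta^{-2}=2k^{44}$. All implied constants in this proof are absolute. We first treat scalar functions.

**Claim A.1.** *For every $\chi:\mathbb F^m\to\mathbb F$ there is a list $\mathcal L$ of at most $T$ polynomials of degree at most $d$ such that the following holds for all but an $O(k^{-8})$ fraction of the surfaces $u$. If $\pi:\mathbb F^3\to\mathbb F$ obeys the two degree bounds for labels and agrees with $\chi\circ S_u$ on at least a $\sigma/2$ fraction of $\mathbb F^3$, then $\pi=Q\circ S_u$ for some $Q\in\mathcal L$.*

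**Proof.** Let $\mathcal L$ consist of the polynomials of degree at most $d$ that agree with $\chi$ on at least a $\zeta^2$ fraction of the points. If there were $T$ of them, inclusion–exclusion would give $1\ge T\zeta^2-T^2d/q>1$. So $|\mathcal L|<T$.

Call a plane *bad* if it has a *witness*: a polynomial of degree at most $d$ that agrees with $\chi$ on at least a $\sigma/4$ fraction of the plane and is not the restriction of a member of $\mathcal L$. Let $\mathcal A$ assign a witness to each bad plane, and zero to the other planes. Apply Theorem 2.1 with $\mathbb H=\mathbb F_p$. Here $\varepsilon_0=O(k^{-24})$, so $\zeta>2\varepsilon_0$.

In the experiment of that theorem, $x$ is uniform on the plane $s$ once $s$ is given. So the probability that $s$ is bad and its witness is the restriction of no $Q_i$ is at most $2\zeta\cdot4/\sigma$. If a witness is the restriction of $Q_i$, then $Q_i\notin\mathcal L$, and hence $\Pr[Q_i(x)=\chi(x)]<\zeta^2$. For each of the at most $2/\zeta$ indices $i$, this case thus has probability at most $\zeta^2\cdot4/\sigma$. Finally, $y_1,y_2$ are dependent with probability at most $2p^{1-m}$. Altogether, $s$ is bad or degenerate with probability at most
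$$16\zeta/\sigma+2p^{1-m}=O(k^{-15}).$$

The *slice* of $u=(x,y_1,y_2)$ at $\omega_0$ is $x+\gamma(\omega_0)+\mathrm{span}(y_1,y_2)$. For uniform $u$ it is distributed as $s$. By Markov's inequality, for all but an $O(k^{-8})$ fraction of the surfaces, at most a $\sigma/8$ fraction of the slices are bad or degenerate.

Take such a surface and a polynomial $\pi$ as in the claim. On at least a $\sigma/4$ fraction of the slices, $\pi$ has agreement at least $\sigma/4$ with $\chi\circ S_u$. So on at least a $\sigma/8$ fraction of the slices it equals the restriction of a member of $\mathcal L$. For some $Q\in\mathcal L$, the polynomials $\pi$ and $Q\circ S_u$ then agree on at least a $\sigma/(8T)>bd/q$ fraction of $\mathbb F^3$. Both have degree at most $bd$, so they are equal. □

Now let $\chi$ and the labels $\pi_u$ be as in the lemma. Call $u$ *good* if it is labeled and $\pi_u$ agrees with $\chi\circ S_u$ on at least a $\sigma/2$ fraction of $\mathbb F^3$. It suffices to show that at most a $\sigma/2$ fraction of the surfaces are good.

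*Step 1: the decoding is nearly additive.* For $\lambda\in\mathbb F^M$, let $\mathcal L_\lambda$ be the list that Claim A.1 gives for the scalar function $\langle\lambda,\chi\rangle$. Say that a good $u$ *decodes at* $\lambda$ if $\langle\lambda,\pi_u\rangle=Q\circ S_u$ for some $Q\in\mathcal L_\lambda$. Let $Q_u(\lambda)$ be such a $Q$, or zero if there is none. Say that a good $u$ *fails on* $(\lambda,\mu)$ unless it decodes at $\lambda$, $\mu$ and $\lambda+\mu$, and
$$Q_u(\lambda)+Q_u(\mu)-Q_u(\lambda+\mu)=0.\tag{2}$$

Fix $\lambda$ and $\mu$. By the claim, only an $O(k^{-8})$ fraction of all surfaces are good but do not decode at all three values. Suppose $u=(x,y_1,y_2)$ does decode at all three. Then the left side of (2) vanishes on the image of $S_u$, and in particular at $x=S_u(\theta_0,0,0)$. It also belongs to a set of at most $T^3$ polynomials that does not depend on $u$. So it is nonzero for at most a $T^3d/q=O(k^{-67})$ fraction of the surfaces. In total, an $O(k^{-8})$ fraction of the surfaces fail on $(\lambda,\mu)$.

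Call a good surface *regular* if it fails on at most $1/10$ of the pairs $(\lambda,\mu)$. By Markov's inequality, an $O(k^{-8})$ fraction of all surfaces are good but not regular.

*Step 2: the label of a regular surface extends to $\mathbb F^m$.* Let $u$ be regular. By Theorem 2.2, $Q_u$ agrees on at least $4/5$ of $\mathbb F^M$ with an additive map $\Lambda_u$ into the polynomials of degree at most $d$. Moreover, $u$ decodes on at least $9/10$ of $\mathbb F^M$. Hence for at least $7/10$ of all $\lambda$,
$$\Lambda_u(\lambda)\in\mathcal L_\lambda\qquad\text{and}\qquad\Lambda_u(\lambda)\circ S_u=\langle\lambda,\pi_u\rangle.\tag{3}$$
The vectors $\lambda$ satisfying the equation in (3) form a subgroup of $\mathbb F^M$. It contains more than half of the elements, so it is the whole group.

Let $\Pi_u$ be the map whose coordinates are the values of $\Lambda_u$ at the $M$ unit vectors. It has degree at most $d$, and $\Pi_u\circ S_u=\pi_u$. Since $\pi_u$ is a label, $\Pi_u$ passes at $x$.

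*Step 3: there are few extensions.* We claim that fewer than $4T$ additive maps $\Lambda$ satisfy $\Lambda(\lambda)\in\mathcal L_\lambda$ for at least half of all $\lambda$. Two distinct additive maps agree on a proper subgroup, and so on at most a $1/p$ fraction of $\mathbb F^M$. Given $4T$ such maps, counting their values in $\mathcal L_\lambda$ and subtracting collisions would give
$$\mathbb E_\lambda|\mathcal L_\lambda|\ge2T-(4T)^2/p>T,$$
a contradiction.

By (3), the maps $\Pi_u$ of the regular surfaces therefore come from a set of fewer than $4T$ maps. The formula is unsatisfiable, so by Lemma 3.3 each of these passes on at most a $4d/q$ fraction of the points $x$. At most a $16Td/q=O(k^{-155})$ fraction of the surfaces are thus regular. With Step 1, the fraction of good surfaces is $O(k^{-8})$, which is at most $\sigma/2$ for large $k$. □

**Proof of Lemma 4.5.** We use the standard fact that a graph has treewidth $O(s)$ if, for every vertex set $X$, deleting some $s$ vertices leaves no component with more than half of $X$. Fix $X$. We may assume that some component of the skeleton holds more than half of $X$.

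Let $\rho$ be the least radius for which a closed ball $B(o,\rho)$ around some vertex $o$ holds more than half of $X$. If $\rho=0$, delete $o$. Otherwise consider the edges with an end in $B(o,2\rho)$. Each $P_i$ is a shortest path, so its part between its first and last vertex in this ball has length at most $4\rho$. Apart from at most $2h$ exceptions, these edges therefore have total length at most $4h\rho$.

Choose $\rho'$ uniformly from $[\rho,2\rho]$ and cut the edges leaving $B(o,\rho')$. An edge is cut with probability at most its length divided by $\rho$, so at most $6h$ edges are cut in expectation. Next apply Theorem 2.3(b) to the component of $o$, with diameter bound $\rho/2$, and cut the separated edges inside $B(o,2\rho)$. The skeleton has $O(h^2)$ vertices, so this cuts $O(h\log h)$ edges in expectation.

Fix an outcome with $O(h\log h)$ cut edges, and delete one end of each. Every remaining component either avoids $B(o,\rho)$ or lies in a ball of radius $\rho/2$. In both cases the choice of $\rho$ implies that it holds at most half of $X$. □
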